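# Sharp max-min constants for matrix pencils in non-Euclidean norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenbaum and Gurvits showed that, in the 2-norm, the min-max and the max-min of $\|(C_0+\alpha C_1)w\|$ over scalars $\alpha$ and unit vectors $w$ coincide. We study their largest possible ratio $K(X,Y)$ when the matrices map $X$ to $Y$, where $X$ and $Y$ are normed spaces of finite dimension at least two. For real spaces we prove
$$\max\{d_2(X),d_2(Y)\}\le K(X,Y)\le d_2(X)\,d_2(Y),$$
where $d_2$ is the largest Banach–Mazur distance from a two-dimensional subspace to the Euclidean plane. For every $X$, each bound is attained by some $Y$. The ratio is exactly $2^{|1-2/p|}$ for real matrices in the $p$-norm. The best constant valid for all norms is $2$ in the real case and $4/\sqrt3$ in the complex case. We also find the exact constant for complex matrices from $\ell_p^n$ to $\ell_q^m$ when $p\le2\le q$ and $m,n\ge3$.

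**Key words.** matrix approximation, minimax equality, induced norm, Banach–Mazur distance, hyperreflexivity

**AMS subject classifications.** 15A60, 46B20, 49K35, 65F35

## 1. Introduction

A step of Richardson's iteration for $Ax=b$ multiplies the residual by $I-\alpha A$. One can fix $\alpha$ once, so as to minimize $\|I-\alpha A\|$, or choose it anew for each residual, as GMRES(1) does. Comparing the worst cases of these two strategies leads to the following problem.

Let $X$ and $Y$ be $\mathbb F^n$ and $\mathbb F^m$ with arbitrary norms, where $\mathbb F=\mathbb R$ or $\mathbb C$ and $m,n\ge2$. For $C_0,C_1\in\mathbb F^{m\times n}$ put
$$
L=\max_{\|w\|_X=1}\ \min_{\alpha\in\mathbb F}\|(C_0+\alpha C_1)w\|_Y,\qquad
U=\min_{\alpha\in\mathbb F}\ \max_{\|w\|_X=1}\|(C_0+\alpha C_1)w\|_Y .
$$
Clearly $L\le U$. Let $K(X,Y)$ be the least constant such that
$$U\le K(X,Y)\,L\qquad\text{for all }C_0,C_1 .$$

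Greenbaum and Gurvits [7, Theorem 2.5] proved that $K=1$ for real matrices in the 2-norm, and special cases were found by Joubert [11]. An example in [7] shows that with two free coefficients the max-min can vanish while the min-max does not. The number of coefficients in their theorem therefore cannot be increased, even at the cost of a constant. Here we determine how far its other hypothesis, the Euclidean norm, can be relaxed.

The qualitative answer is known. Asplund and Pták [2] had shown that equality holds for all pairs exactly when both spaces are inner product spaces. The Hilbert space equality also appears in Magajna [14] and in Bhatia and Šemrl [4], who asked about other induced norms. Li and Schneider [13] gave counterexamples in $p$-norms, and Benítez, Fernández and Soriano [3] showed that every real non-Euclidean norm admits one. Recent work on the 2-norm is described in [6].

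In operator theory, $K(X,Y)$ is the supremum of the hyperreflexivity constants of one-dimensional spaces of operators. Finite-dimensional spaces of operators are studied from this viewpoint in [15], and particular spaces of matrices in [5]. We recall a universal bound of $4$ from this literature but cannot supply a reference, and we claim no novelty for the mere existence of a dimension-free bound. We know of no earlier determination of the best constants, nor of a sharp lower bound valid for every pair of real norms.

For a normed space $E$, let $\Delta(E)$ be its Banach–Mazur distance to Euclidean space. This is the least $d$ for which some inner product norm satisfies $|x|\le\|x\|\le d|x|$ on $E$. Let $d_r(X)$ be the maximum of $\Delta(E)$ over subspaces $E\subset X$ of dimension at most $r$. Our main result, Theorem 2.6, states that for real spaces
$$
\max\{d_2(X),d_2(Y)\}\le K(X,Y)\le d_2(X)\,d_2(Y)\le2. \tag{1}
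$$
The first inequality is an equality when $Y$ is Euclidean, and the second when $Y=X^*$.

For $1\le p,q\le\infty$, set
$$\delta=\left|\tfrac1p-\tfrac12\right|+\left|\tfrac1q-\tfrac12\right|. \tag{2}$$
Theorems 2.7 and 2.9 give
$$
K(\ell_p^n,\ell_q^m)=
\begin{cases}
2^{\delta}, & \mathbb F=\mathbb R,\\[2pt]
\min\{3^{\delta},\ 2^{1+\delta}/\sqrt3\}, & \mathbb F=\mathbb C,\quad p\le2\le q,\quad m,n\ge3 .
\end{cases}
$$
The largest values here, $2$ and $4/\sqrt3$, are the best constants valid for all real and all complex norms, respectively.

We use three published facts, each valid over both fields.

* **(E)** If the domain and range are inner product spaces, then $U=L$; see [2], [4], [7].
* **(J)** Every normed space $E$ of dimension $r$ has $\Delta(E)\le\sqrt r$; see John [9].
* **(L)** Every $r$-dimensional subspace $E$ of $\ell_p^n$ has $\Delta(E)\le r^{|1/p-1/2|}$; see Lewis [12].

Proofs of (J) and (L) are also given in [19, §III.B].

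The dual of $X$ is written $X^*$. For $a,b\in\mathbb F^2$, $\det(a,b)$ is the determinant with columns $a$ and $b$. Subscripts on norms are omitted when the space is clear. Section 2 contains the proofs, and Section 3 describes what remains open.

## 2. Main theorems

We first put the max-min in a form that treats the two spaces symmetrically.

**Lemma 2.1.** *We have*
$$
L=\max\{|f(C_0w)|:\ w\in X,\ f\in Y^*,\ \|w\|\le1,\ \|f\|\le1,\ f(C_1w)=0\}. \tag{3}
$$
*Consequently $K(X,Y)=K(Y^*,X^*)$. Moreover, if $X_1$ is a quotient of $X$ and $Y_1$ is a subspace of $Y$, then $K(X_1,Y_1)\le K(X,Y)$.*

*Proof.* Formula (3) is the Hahn–Banach formula for the distance from $C_0w$ to the span of $C_1w$. It shows that $L$, like $U$, is unchanged when both matrices are transposed.

For the last assertion, compose a pair of maps $X_1\to Y_1$ with the quotient map and the inclusion. The quotient map sends the unit ball onto the unit ball, and the inclusion is an isometry. Hence neither $U$ nor $L$ changes. □

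The upper bounds come from reducing the problem to two or three vectors. The reduction is the usual optimality criterion for best approximation [18], and it plays the part of [7, Lemma 2.4]. The factor $2/\sqrt3$ below is the classical Jung-type constant for pairwise intersecting discs; compare [8].

**Theorem 2.2.** *For real spaces,*
$$K(X,Y)\le d_2(X)\,d_2(Y^*)\le2 .$$
*For complex spaces,*
$$K(X,Y)\le\min\Big\{d_3(X)\,d_3(Y^*),\ \tfrac{2}{\sqrt3}\,d_2(X)\,d_2(Y^*)\Big\}\le\tfrac4{\sqrt3}.$$

*Proof.* For subspaces $E\subset X$ and $G\subset Y^*$, define
$$U(E,G)=\min_\alpha\max\{|f((C_0+\alpha C_1)w)|:\ w\in E,\ f\in G,\ \|w\|\le1,\ \|f\|\le1\}.$$
Choose inner product norms with $|w|\le\|w\|\le\Delta(E)|w|$ on $E$ and $|f|\le\|f\|\le\Delta(G)|f|$ on $G$. Enlarging the two unit balls to the Euclidean ones and applying (E) and (3), we obtain
$$
\begin{aligned}
U(E,G)&\le\max\{|f(C_0w)|:\ w\in E,\ f\in G,\ |w|\le1,\ |f|\le1,\ f(C_1w)=0\}\\
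&\le\Delta(E)\,\Delta(G)\,L .
\end{aligned}\tag{4}
$$

Adding a multiple of $C_1$ to $C_0$ changes neither $U$ nor $L$, so we may assume $U=\|C_0\|>0$. Let $S$ be the compact set of pairs $(w,f)$ with $\|w\|=\|f\|=1$, and let $S_0$ be the subset on which $f(C_0w)=U$.

We claim that $0$ lies in the convex hull of $\{f(C_1w):(w,f)\in S_0\}$. Otherwise, for some $\alpha$, the quantity $\operatorname{Re}(\alpha f(C_1w))$ is negative on an open neighborhood of $S_0$. Outside that neighborhood, $\operatorname{Re}f(C_0w)$ is bounded above by a number less than $U$. Thus for small $\epsilon>0$,
$$\|C_0+\epsilon\alpha C_1\|=\max_S\operatorname{Re}f((C_0+\epsilon\alpha C_1)w)<U,$$
which is impossible.

By Carathéodory's theorem there are pairs $(w_j,f_j)\in S_0$ and weights $\lambda_j>0$, $j=1,\dots,r$, such that
$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_jb_j=0,\qquad b_j:=f_j(C_1w_j).$$
Here $r\le2$ in the real case and $r\le3$ in the complex case. For every $\alpha$ we have $\sum_j\lambda_jf_j((C_0+\alpha C_1)w_j)=U$. Applying (4) to the spans of the $w_j$ and of the $f_j$ gives
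$$U\le d_r(X)\,d_r(Y^*)\,L .$$

It remains to prove the second complex estimate. If some $b_j=0$, then $U\le L$ by (3). Otherwise, number the pairs so that $\lambda_1|b_1|$ is largest, and project the relation $\sum\lambda_jb_j=0$ onto the direction of $b_1$. There are at most two other terms, so one of them, say $b_2$, makes an angle of at least $2\pi/3$ with $b_1$. Therefore
$$|b_1-b_2|^2\ge|b_1|^2+|b_1||b_2|+|b_2|^2\ge\tfrac34(|b_1|+|b_2|)^2 .$$
The identity $b_2(U+\alpha b_1)-b_1(U+\alpha b_2)=U(b_2-b_1)$ now gives
$$\max_{j=1,2}|U+\alpha b_j|\ge\tfrac{\sqrt3}{2}\,U\qquad\text{for every }\alpha .$$
Applying (4) to $\operatorname{span}\{w_1,w_2\}$ and $\operatorname{span}\{f_1,f_2\}$ proves the estimate. The numerical bounds follow from (J). □

For the lower bounds we record the non-Euclidean shape of a norm by four directions in a plane. A *crossing* consists of Euclidean unit vectors $v_1,v_2,u_1,u_2\in\mathbb R^2$ such that
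$$
\chi(u_1)\chi(u_2)<0,\qquad\text{where }\chi(z)=\det(v_1,z)\det(v_2,z). \tag{5}
$$
Geometrically, the four vectors span distinct lines, and the lines of $v_1,v_2$ separate those of $u_1,u_2$.

We say that $X$ *carries this crossing with gain $d$* if there are a linear map $P:X\to\mathbb F^2$ and vectors $w_1,w_2\in X$ such that, for $j=1,2$,
$$
|v_j^TPw|\le\|w\|\quad(w\in X),\qquad Pw_j=u_j,\qquad\|w_j\|\le1/d. \tag{6}
$$

Part (a) of the next lemma rests on the alternation property of optimal ellipses, which goes back to Ader [1]. We include the argument.

**Lemma 2.3.**

(a) *A real space $X$ with $d_2(X)>1$ carries some crossing with gain $d_2(X)$.*

(b) *Over either field, $\ell_p^n$ carries the crossing*
$$v_1=(1,0)^T,\quad v_2=(0,1)^T,\quad u_1=2^{-1/2}(1,1)^T,\quad u_2=2^{-1/2}(1,-1)^T$$
*with gain $2^{|1/p-1/2|}$.*

*Proof.* (a) Put $d=d_2(X)$ and choose a plane $E\subset X$ with $\Delta(E)=d$. Identify $E$ with Euclidean $\mathbb R^2$ so that $|z|/d\le\|z\|\le|z|$. In the circle of lines through the origin, let $\mathcal V$ and $\mathcal U$ be the sets on which $\|z\|/|z|$ equals $1$ and $1/d$, respectively. They are disjoint and compact, and both are nonempty because $d$ is minimal.

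Suppose that $\mathcal U$ lies in one component of the complement of $\mathcal V$. Then there are two lines, belonging to neither set, that separate $\mathcal U$ from $\mathcal V$. If $z_1,z_2$ span these lines, one of the quadratic forms $\psi(z)=\pm\det(z_1,z)\det(z_2,z)$ is positive on $\mathcal V$ and negative on $\mathcal U$. By compactness, for small $\epsilon>0$ the ratio
$$\|z\|\big/\big(|z|^2+\epsilon\psi(z)\big)^{1/2}$$
has maximum less than $1$ and minimum greater than $1/d$. This contradicts $\Delta(E)=d$.

Hence two lines of $\mathcal U$ are separated by two lines of $\mathcal V$. They give a crossing with $\|v_j\|=1$ and $\|u_j\|=1/d$.

A norming functional of $v_j$ on $E$ is bounded by $|\cdot|$ and equals $1$ at $v_j$, so it is $z\mapsto v_j^Tz$. Extend it to a functional $\phi_j$ of norm one on $X$. Define $P$ by $v_j^TPw=\phi_j(w)$ for $j=1,2$. Then $P$ is the identity on $E$, and (6) holds with $w_j=u_j$.

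(b) Let $a,b$ denote the first two coordinates of $w$. For $p\ge2$, take $Pw=(a,b)^T$ and let $w_j$ be $u_j$ padded with zeros. For $p\le2$, take $Pw=2^{1/p-1}(a+b,\,a-b)^T$ and let $w_j$ be $2^{1/2-1/p}$ times the $j$th coordinate vector. In both cases (6) follows directly, with Hölder's inequality in the second. □

When the same crossing is available on both sides, the gains multiply.

**Lemma 2.4.** *Over either field, suppose $X$ and $Y^*$ carry the same crossing, with gains $d$ and $d'$. Then there are $C_0,C_1$, with $C_1$ of rank one, such that $L\le1$ and $U\ge dd'$.*

*Proof.* Let $(P,w_1,w_2)$ and $(Q,f_1,f_2)$ satisfy (6) for $X$ and $Y^*$, respectively. Define the matrices by
$$f(C_0w)=(Qf)^TPw,\qquad f(C_1w)=\det(v_1,Qf)\det(v_2,Pw).$$
If $f(C_1w)=0$, then either $Qf$ is a multiple of $v_1$ or $Pw$ is a multiple of $v_2$. For the corresponding index $j$,
$$|f(C_0w)|=|v_j^TQf|\,|v_j^TPw|\le\|f\|\,\|w\| .$$
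Thus $L\le1$ by (3).

On the other hand, $f_j((C_0+\alpha C_1)w_j)=1+\alpha\chi(u_j)$. By (5), one of these two numbers has real part at least $1$. Since $\|w_j\|\,\|f_j\|\le1/(dd')$, we get $U\ge dd'$. □

Two unrelated spaces need not carry a common crossing with useful gains. To handle an arbitrary range space we average over the tangent lines of its unit circle. The required identity is a classical area formula of Holditch type. Arguments of this kind were used in normed planes by Nordlander [16] and Joly [10].

**Lemma 2.5.** *Suppose the unit circle of a norm on $\mathbb R^2$ is smooth, has positive curvature, and encloses area $a$. Parametrize it counterclockwise by $y(\theta)$, so that $y'(\theta)$ is a positive multiple of $t(\theta)=(\cos\theta,\sin\theta)^T$. For $0\le\xi<1$ and $\varepsilon=\pm1$, let $s_{\xi,\varepsilon}(\theta)$ be the unique $s>0$ with*
$$\|\xi y(\theta)+\varepsilon s\,t(\theta)\|=1 .$$
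*This norm is at least $1$ for all larger $s$, and*
$$\int_0^{2\pi}s_{\xi,\varepsilon}(\theta)^2\,d\theta=2a\,(1-\xi^2). \tag{7}$$

*Proof.* The function $s\mapsto\|\xi y+\varepsilon st\|$ is convex, equals $\xi<1$ at $s=0$, and tends to infinity. It therefore crosses the value $1$ exactly once for $s>0$, with positive derivative. By the implicit function theorem, $s=s_{\xi,\varepsilon}$ is a smooth periodic function of $\theta$.

Put $z=\xi y+\varepsilon st$. Using $\det(t,y')=0$ and $\det(t,t')=1$, we find
$$\det(z,z')=\xi^2\det(y,y')+\varepsilon\xi\,\big(s\det(y,t)\big)'+s^2. \tag{8}$$
Since $y$ and $t$ are independent, the curves $\lambda\xi y+\varepsilon st$, $0\le\lambda\le1$, avoid the origin. Hence $z$ has winding number one. It lies on the unit circle, so
$$\int_0^{2\pi}\det(z,z')\,d\theta=\int_0^{2\pi}\det(y,y')\,d\theta=2a .$$
Integrating (8) gives (7). □

Formula (7) says that, in mean square, these tangent lengths have the same proportions as they do for a Euclidean circle. This is enough to transfer an example from a Euclidean range to any real range.

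**Theorem 2.6.** *Let $X$ and $Y$ be real normed spaces of finite dimension at least two. Then*
$$\max\{d_2(X),d_2(Y)\}\le K(X,Y)\le d_2(X)\,d_2(Y).$$
*The lower bound remains valid when $C_1$ is required to have rank one. For every such $X$,*
$$K(X,\ell_2^m)=d_2(X)\quad(m\ge2),\qquad K(X,X^*)=d_2(X)^2 .$$

*Proof.* We first show that $K(X,Y)\ge d:=d_2(X)$. This is trivial if $d=1$, so assume $d>1$.

By Lemma 2.1 we may take $Y$ to be a plane. Its norm can be approximated within any factor $1+\epsilon$ by a norm of the kind in Lemma 2.5. Such a change alters $U$ and $L$ by at most that factor, so it suffices to treat these norms.

*Step 1: the crossing.* Take a crossing and $P,w_1,w_2$ from Lemma 2.3(a). After a rotation, $v_1=(1,0)^T$. Write
$$v_2=(\xi_0,\eta_0)^T,\qquad u_j=(\xi_j,\eta_j)^T\quad(j=1,2).$$
Changing the signs of $v_2$ or of the pairs $(u_j,w_j)$ if necessary, we have $0\le\xi_j<1$ for $j=0,1,2$.

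Expand $v_2=\beta_1u_1+\beta_2u_2$. Then
$$\chi(u_1)\chi(u_2)=-\beta_1\eta_1\,\beta_2\eta_2\,\det(u_1,u_2)^2 .$$
By (5), the numbers $\beta_1\eta_1$ and $\beta_2\eta_2$ are nonzero and have the same sign. Their sum is $\eta_0$, so
$$|\eta_0|=|\beta_1||\eta_1|+|\beta_2||\eta_2|. \tag{9}$$

*Step 2: a tangent line.* In the notation of Lemma 2.5, put
$$s_0=s_{\xi_0,+1},\qquad s_j=s_{\xi_j,\varepsilon_j},\qquad\varepsilon_j=\operatorname{sign}\beta_j\quad(j=1,2).$$
By (7), the norm of $s_j$ in $L^2(0,2\pi)$ is $\sqrt{2a}\,|\eta_j|$ for $j=0,1,2$. Equation (9) and the triangle inequality give
$$\|s_0\|_{L^2}\ge\big\|\,|\beta_1|s_1+|\beta_2|s_2\,\big\|_{L^2}.$$
These functions are positive and continuous, so at some $\theta$ we have
$$s_0\ge|\beta_1|s_1+|\beta_2|s_2. \tag{10}$$
From now on, $y$, $t$ and the $s_j$ denote their values at this $\theta$.

*Step 3: the matrices.* Define
$$C_0w=(v_1^TPw)\,y+s_0\,(v_2^TPw)\,t,\qquad C_1w=\det(v_2,Pw)\,t .$$
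If $\det(v_2,Pw)\ne0$, we can choose $\alpha$ to cancel the coefficient of $t$. What remains has norm $|v_1^TPw|\le\|w\|$. If $\det(v_2,Pw)=0$, then $Pw=(v_2^TPw)v_2$, and
$$\|C_0w\|=|v_2^TPw|\,\|\xi_0y+s_0t\|\le\|w\| .$$
Thus $L\le1$.

Now fix $\alpha$ and put $h(z)=s_0v_2^Tz+\alpha\det(v_2,z)$. Then
$$\beta_1h(u_1)+\beta_2h(u_2)=h(v_2)=s_0 .$$
By (10), there is a $j\in\{1,2\}$ with $\varepsilon_jh(u_j)\ge s_j$. Lemma 2.5 gives
$$\|(C_0+\alpha C_1)w_j\|=\|\xi_jy+h(u_j)\,t\|\ge1 .$$
Since $\|w_j\|\le1/d$, we conclude that $U\ge d$.

*Step 4: duality.* Combining this bound with transposition, which preserves the rank of $C_1$, and with Theorem 2.2, we have
$$\max\{d_2(X),d_2(Y^*)\}\le K(X,Y)\le d_2(X)\,d_2(Y^*).$$
In particular, $K(\ell_2^2,Y)=d_2(Y^*)$. For any plane $E\subset Y$, Lemma 2.1 now yields
$$\Delta(E)=\Delta(E^*)=K(\ell_2^2,E)\le K(\ell_2^2,Y)=d_2(Y^*).$$
Hence $d_2(Y)\le d_2(Y^*)$. Applying this to $Y^*$ gives equality, and the two-sided estimate follows.

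When $Y$ is Euclidean, the two bounds coincide. When $Y=X^*$, we have $Y^*=X$, and Lemmas 2.3(a) and 2.4 give $K(X,X^*)\ge d_2(X)^2$. □

For the classical norms, a single crossing serves for every exponent.

**Theorem 2.7.** *Let $m,n\ge2$ and $1\le p,q\le\infty$, and define $\delta$ by (2). Over $\mathbb R$,*
$$K(\ell_p^n,\ell_q^m)=2^\delta .$$
*Over $\mathbb C$,*
$$2^\delta\le K(\ell_p^n,\ell_q^m)\le\min\{3^\delta,\ 2^{1+\delta}/\sqrt3\}, \tag{11}$$
*with equality on the left when $m=n=2$.*

*Proof.* The conjugate exponent $q'$ satisfies $|1/q'-1/2|=|1/q-1/2|$. The lower bounds therefore follow from Lemmas 2.3(b) and 2.4. The upper bounds follow from Theorem 2.2 and (L). For $m=n=2$, use also the fact that $d_3=d_2$. □

In particular, the constant for the real $p$-norm is $2^{|1-2/p|}$. The universal bound $2$ is already attained in the $\infty$-norm by
$$C_0=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad C_1=\begin{pmatrix}1&0\\-1&0\end{pmatrix}.$$
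Indeed, for $w=(a,b)^T$ and real $\alpha$,
$$\|(C_0+\alpha C_1)w\|_\infty=|a|+|b+\alpha a| .$$
Minimizing first over $\alpha$ gives $|a|$ if $a\ne0$ and $|b|$ otherwise, so $L=1$. Maximizing first over $w$ gives $2+|\alpha|$, so $U=2$.

To show that the right side of (11) can be attained, we need a scalar inequality.

**Lemma 2.8.** *Let $\omega=e^{2\pi i/3}$ and $0<\gamma\le1$. For all $\zeta\in\mathbb C$,*
$$H(\zeta):=\sum_{j=0}^2|1-\zeta\omega^j|^\gamma\ge\min\{3,\ 2\cdot3^{\gamma/2}\}.$$

*Proof.* Put $\rho=|\zeta|$ and $\sigma_j=|1-\zeta\omega^j|^2$. Then
$$\sum_j\sigma_j=3(1+\rho^2),\qquad\sum_j\sigma_j^2=3(1+\rho^2)^2+6\rho^2,\qquad\prod_j\sigma_j=|1-\zeta^3|^2 .$$
The first two elementary symmetric functions of the $\sigma_j$ thus depend only on $\rho$. Hence, for fixed $\rho$ and every $\tau>0$, the product $\prod_j(1+\sigma_j/\tau)$ is smallest at $\zeta=\rho$. By scaling,
$$\int_0^\infty\log(1+\sigma/\tau)\,\tau^{\gamma/2-1}\,d\tau=c_\gamma\,\sigma^{\gamma/2}\qquad(\sigma\ge0),$$
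with $0<c_\gamma<\infty$. It follows that
$$H(\zeta)\ge H(\rho)=|1-\rho|^\gamma+2(1+\rho+\rho^2)^{\gamma/2}.$$

This function increases for $\rho\ge1$. On $(0,1)$, its derivative has the sign of
$$g(\rho)=\log(1+2\rho)-\big(1-\tfrac\gamma2\big)\log(1+\rho+\rho^2)+(1-\gamma)\log(1-\rho).$$
We have $g(0)=0$ and
$$(1+2\rho)(1-\rho^3)\,g'(\rho)=\tfrac32\big[\gamma-(4-3\gamma)\rho-2(1-\gamma)\rho^2\big].$$
The bracket is positive at $0$ and decreasing. So $g$ is initially positive and changes sign at most once. The minimum of $H$ on $[0,1]$ is therefore at an endpoint, where $H(0)=3$ and $H(1)=2\cdot3^{\gamma/2}$. □

**Theorem 2.9.** *Over $\mathbb C$, let $m,n\ge3$ and $1\le p\le2\le q\le\infty$, so that $\delta=1/p-1/q$. Then*
$$K(\ell_p^n,\ell_q^m)=\min\{3^\delta,\ 2^{1+\delta}/\sqrt3\}.$$
*The best constant valid for all complex norms is $4/\sqrt3$. This remains true for square matrices with the same norm on the domain and the range.*

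*Proof.* By (11) and Lemma 2.1, it suffices to prove the lower bound for $m=n=3$. Take
$$C_0=I,\qquad C_1=\operatorname{diag}(1,\omega,\omega^2).$$
The diagonal entries of $C_0+\alpha C_1$ have mean $1$. Testing on the coordinate vectors gives $U\ge1$.

Let $w$ and $f$ be admissible in (3), and let $z_0,z_1,z_2$ be the products of their corresponding coordinates. Define $\gamma\in[\frac12,1]$ by
$$\frac1\gamma=\frac1p+\frac1{q'}=1+\delta .$$
Hölder's inequality gives $\sum_j|z_j|^\gamma\le1$.

The constraint $f(C_1w)=0$ reads $\sum_j\omega^jz_j=0$. Its solutions are $z_j=a+b\omega^j$ with $a,b\in\mathbb C$, and then $f(C_0w)=3a$. If $a\ne0$, Lemma 2.8 gives
$$1\ge|a|^\gamma H(-b/a)\ge|a|^\gamma\min\{3,\ 2\cdot3^{\gamma/2}\}.$$
Consequently
$$L\le\frac{3}{\min\{3^{1+\delta},\ 2^{1+\delta}\sqrt3\}}=\frac1{\min\{3^\delta,\ 2^{1+\delta}/\sqrt3\}},$$
which proves the formula.

For $p=1$ and $q=\infty$ the value is $4/\sqrt3$, matching Theorem 2.2. Finally, let $V=\mathbb C^3\oplus\mathbb C^3$ with norm $\|(x,y)\|=\max\{\|x\|_1,\|y\|_\infty\}$. This space has $\ell_1^3$ as a quotient and $\ell_\infty^3$ as a subspace. Lemma 2.1 and Theorem 2.2 give $K(V,V)=4/\sqrt3$. □

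The formula changes branch at $\delta=\log(4/3)/(2\log(3/2))\approx0.355$. Below this value, the max-min in the example is attained by a vector with three coordinates of equal modulus. Above it, the max-min is attained by a vector with two nonzero coordinates.

## 3. Further discussion

For a real induced norm, (1) becomes $d_2(X)\le K(X,X)\le d_2(X)^2$. The Greenbaum–Gurvits equality is therefore approximately true precisely when all planes in $X$ are approximately Euclidean, whatever the dimension of $X$.

When $C_1$ has rank one, the Euclidean equality is a case of Parrott's completion theorem [17]. The examples in Lemma 2.4 and Theorem 2.6 have this form, so the real bounds are sharp for that completion problem too.

No choice of norms gives a finite constant for arbitrary matrices with two free coefficients. Over $\mathbb R$ this follows from example (16) of [7], because the vanishing of the max-min does not depend on the norms. Over either field one can use the familiar example
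$$C_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad C_1=I,\qquad C_2=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$
Here $C_0w\in\operatorname{span}\{C_1w,C_2w\}$ for every $w$, but $C_0\notin\operatorname{span}\{C_1,C_2\}$.

Three questions are left open.

1. For complex matrices of order at least three in the $p$-norm, $p\ne2$, the estimate (11) determines the constant only to within a factor of at most $2/\sqrt3$.
2. The proof of the lower bound in (1) uses areas in a real plane, and we have no complex analogue of it.
3. Our upper bounds apply to the comparison of Richardson's iteration with the one-step minimal residual method in any norm. We have not shown that they remain sharp under the restriction $X=Y$ and $C_0=I$.
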